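# Risk-Averse Portfolio Optimization with Transaction Costs: Complexity and Approximability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a $T$-period portfolio problem with proportional transaction costs and no short sales. Terminal wealth is evaluated by a composition of one-step coherent measures of risk or, more generally, of monotone, concave, positively homogeneous certainty equivalents. The return vector takes two values in each period, and returns are independent but not identically distributed. We prove that for every fixed rational cost rate in $(0,1)$ and every nonlinear certainty equivalent, computing the optimal value to an accuracy given in binary is PSPACE-hard, already with four securities. Next, we consider law invariant coherent measures that charge a premium for a fair coin. With an unrestricted number of securities, even approximation within a factor of $\exp(T^{1-\varepsilon})$ is PSPACE-hard. As an application, we obtain PSPACE-hardness of risk-neutral multistage linear programming with two state variables and independent random right-hand sides.

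## 1 Introduction

The purpose of this paper is to determine the computational complexity of risk-averse portfolio optimization with proportional transaction costs. Miller and Ruszczyński [14] formulated a two-stage version of this problem with a composition of mean–semideviation measures, and solved it by decomposition for 500 securities. Versions with many periods have been studied for expected utility [5, 13] and for nested measures of risk [7]. The problem is convex, and with independent returns it has a short description. It is easy if either risk aversion or transaction costs are removed. We show that together they make it intractable, however small each of them is, unless P = PSPACE.

In section 2 we formulate the model and settle the easy cases. Section 3 develops a tool for constructing instances. In section 4 we prove a dichotomy. With any fixed positive cost rate, the problem is polynomial for a linear certainty equivalent with efficiently computable weights, and PSPACE-hard for every nonlinear one. Four securities suffice, and the result covers mean–semideviation, Average Value at Risk, and logarithmic and power utility. Its proof needs exponentially small error. Section 5 removes this restriction for law invariant coherent measures that charge a premium for a fair coin, at the price of many securities. There it is PSPACE-hard to distinguish a market in which no risk-adjusted gain is possible from one in which wealth can be multiplied by $\exp(T^{1-\varepsilon})$ with certainty. Finally, section 6 applies the idea of section 4 to stochastic linear programming. All our instances have distributions that vary with time, and we make no claim about identically distributed returns.

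Earlier hardness results are of a different kind. Two-stage programs with independent data are #P-hard [6, 9], and so is single-item inventory control [8]. PSPACE-hardness is known for games against nature with discrete decisions [3, 15] and for pricing layered compound options [2]. Dyer and Stougie [6] proved it for multistage programs whose distributions depend on the decisions, and left open the standard case, which section 6 answers. In our problem the decisions are continuous, the randomness is exogenous, and the preferences and the cost rate are fixed, so the computation has to be encoded in the returns. We use two known ideas. A shadow price evolves by averaging and is cut off at the bid and ask prices [4, 10], and interactive proofs yield hardness of approximation [3]. The observation behind section 4 is that the two cutoffs can act as the two quantifiers.

## 2 The Model

There are $n$ securities and $T$ periods, and $x\in\mathbb R^n_+$ denotes the amounts held. As in [14], at the beginning of each period $x$ may be replaced by any element of

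$$Y(x)=\big\{y\in\mathbb R^n_+:\ \|y\|_1+\alpha\|y-x\|_1\le\|x\|_1\big\},$$

where $\alpha\in[0,1)$ is a fixed rational cost rate. Let $\theta=(1-\alpha)/(1+\alpha)$. The constraint says that purchases do not exceed $\theta$ times sales. Equivalently, $y$ is obtained from $x$ by discarding and by *exchanges*, each of which replaces a part $u$ of the initial holding of one security by the amount $\theta u$ of another.

After rebalancing in period $t$, the holdings are multiplied componentwise by one of two positive rational vectors $r_t^0$, $r_t^1$. These vectors do not depend on earlier outcomes. We write $r\circ y$ for the componentwise product.

Preferences are given by a fixed *certainty equivalent*. This is a continuous, concave, nondecreasing, positively homogeneous function $m:\mathbb R^2_+\to\mathbb R_+$ with $m(1,1)=1$. It lies between the minimum and the maximum of its arguments. The optimal value functions are

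$$V_{T+1}(x)=\|x\|_1,\qquad V_t(x)=\max_{y\in Y(x)}m\big(V_{t+1}(r_t^0\circ y),\,V_{t+1}(r_t^1\circ y)\big).\tag{1}$$

There are two main examples.

**Coherent measures of risk.** Let $m(z_0,z_1)=-\rho(-Z)$, where $Z$ takes the values $z_0,z_1$ and $\rho$ is a coherent measure of risk for costs. By interchangeability [16], $-V_1(x)$ is the optimal value of the problem with the nested risk objective. If the two outcomes are equally likely and $\rho$ is law invariant, then

$$m(z_0,z_1)=\tfrac12(z_0+z_1)-\tfrac{\delta}{2}|z_0-z_1|,\tag{2}$$

where $\delta\in[0,1]$ is the risk of a fair coin with values $\pm1$. The mean–semideviation of order $p$ with coefficient $\varkappa$ has $\delta=\varkappa2^{-1/p}$. For measures defined on the bounded variables of an atomless space, Kusuoka's representation [11, 12] shows that only the expected value has $\delta=0$.

**Expected utility.** Let $m(z_0,z_1)=\big(pz_0^{\gamma}+(1-p)z_1^{\gamma}\big)^{1/\gamma}$ with $0<p<1$ and $\gamma<1$, understood as the geometric mean when $\gamma=0$. Then $V_1(x)$ is the certainty equivalent of the optimal expected power or logarithmic utility of terminal wealth.

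*Problem $\mathscr P(m,\alpha)$* is to compute $V_1(x)$ with relative error at most $\varepsilon$, given the returns, $x$, and $\varepsilon$ in binary. We call a problem PSPACE-hard if every problem in PSPACE can be solved in polynomial time with an oracle for it.

**Proposition 1.** *Suppose $m$ can be evaluated in polynomial time to a relative accuracy given in binary.*

*(i) $\mathscr P(m,\alpha)$ can be solved in polynomial space.*

*(ii) If $m$ is linear or $\alpha=0$, it can be solved in polynomial time.*

*(iii) If $m$ has form (2) with rational $\delta$, then $V_1(x)$ can be approximated within a factor of $\exp(O(T/\log T))$ in polynomial time.*

*Proof.* (i) Describe a rebalancing by the fractions $f_{ss'}$ of $x_s$ that are sent to security $s'$, or kept if $s'=s$. For an integer $G>n$, round the numbers $(1-n/G)f_{ss'}$ up to multiples of $1/G$. The result is feasible. By monotonicity and homogeneity, it loses at most a factor of $1-n/G$ in each period. We take $G$ of order $nT/\varepsilon$ and evaluate (1) depth first, enumerating all such fractions. Relative errors in the evaluation of $m$ accumulate in the same way.

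(ii) If $m$ is linear and $V_{t+1}$ is linear, the objective in (1) is a linear function $\langle g,y\rangle$. Then $V_t$ is linear, with coefficients $\max(g_s,\theta\max_j g_j)$. If $\alpha=0$, then $V_1(x)/\|x\|_1$ is the product over $t$ of the maxima of $m$ on the polygons $\operatorname{conv}\{(r^0_{ts},r^1_{ts}):s=1,\dots,n\}$. Each maximum is found by concave maximization along the edges.

(iii) Divide the horizon into $B$ blocks of at most $\lceil\log_2T\rceil$ periods, with $B=O(T/\log T)$. Let $U_j$ be the optimal value of block $j$ alone, with freely chosen initial holdings of sum 1. Since (2) is a minimum of two linear functions, $U_j$ is the value of a linear program of polynomial size. Any proportions can be reached while retaining the fraction $\theta$ of wealth, and two successive rebalancings can be merged by the triangle inequality. Therefore $\theta^B\prod_jU_j\le V_1(x)/\|x\|_1\le\prod_jU_j$. □

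## 3 Transfer Programs

From now on $\alpha>0$. We fix a rational $\Lambda>1$ such that $\theta\Lambda^4\le1$.

It is convenient to work with a model in which we decide which trades are available. A *program* is a finite sequence of steps. Its value functions are defined backward from $\|x\|_1$. If $W^+$ is the function after a step, the function $W$ before it is defined as follows.

**Lottery** with returns $r^0,r^1$:
$$W(x)=m\big(W^+(r^0\circ x),W^+(r^1\circ x)\big).$$
Its *spread* is $\max_{j,s,s'}r^j_s/r^j_{s'}$.

**Transfer** from $s$ to $s'$ at rate $k>0$:
$$W(x)=\max_{0\le u\le x_s}W^+(x-ue_s+kue_{s'}).$$
Its *spread* is $\max(k,1/k)$.

All value functions are continuous, concave, nondecreasing, and positively homogeneous. We call $W$ *$\lambda$-balanced* if

$$W(x+ue_i)\le W(x+\lambda ue_j)\qquad\text{for all }x\ge0,\ u\ge0,\ i,j.$$

The terminal function is 1-balanced.

**Lemma 2.** *(i) If $W^+$ is $\lambda$-balanced and the step has spread $\mu$, then $W$ is $\lambda\mu$-balanced.*

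*(ii) Suppose all value functions of a program are $\Lambda$-balanced and all its rates lie in $[1/\Lambda,\Lambda]$. Then its initial value function equals $V_1$ for an instance of (1) with the same securities and at most two periods per step. Every policy of the program can be carried out in this instance with the same terminal wealth.*

*Proof.* (i) For a lottery and $r\in\{r^0,r^1\}$ we have

$$W^+(r\circ x+ur_ie_i)\le W^+(r\circ x+\lambda ur_ie_j)\le W^+\big(r\circ(x+\lambda\mu ue_j)\big).$$

The result of a transfer from $x+ue_i$ has the form $x'+x''$, where $x'$ is the result of a transfer from $x$, $x''\ge0$, and $\|x''\|_1\le\mu u$. Then $W^+(x'+x'')\le W^+(x'+\lambda\mu ue_j)\le W(x+\lambda\mu ue_j)$.

(ii) If an exchange at a rate of at most $1/\Lambda$ is followed by a $\Lambda$-balanced function, it can be cancelled without decreasing the value. As $\theta\le1/\Lambda$, rebalancing is useless in front of any value function of the program. A lottery is therefore represented by one period.

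For a transfer from $s$ to $s'$ at rate $k$, define

$$D_s=\Lambda^2,\qquad D_{s'}=\theta\Lambda^2/k,\qquad D_i=1\ \text{ otherwise}.$$

Note that $D_{s'}\le1\le D_s$. We use two periods, with the sure returns $D_i$ and $1/D_i$. Rebalancing between them exchanges security $i$ for security $j$ at the effective rate $\theta D_i/D_j$. For $(i,j)=(s,s')$ this rate is $k$. If $i\ne s$, it is at most $k/\Lambda^2\le1/\Lambda$. If $j\neq s'$, it is at most $\theta\Lambda^2\le1/\Lambda$. Thus all exchanges except the intended transfer can be cancelled. □

In particular, part (ii) applies whenever the product of all spreads is at most $\Lambda$.

## 4 The Dichotomy

We start from the PSPACE-complete problem of deciding a quantified Boolean formula with three literals per clause [20]. A clause with literals $\ell_1,\ell_2,\ell_3$ is replaced by the equation $\ell_1+\ell_2+\ell_3=1+\xi'+\xi''$, with two new innermost existential variables. We obtain a formula

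$$Q_1\xi_1\ \cdots\ Q_K\xi_K:\quad A\xi=h,\qquad \xi\in\{0,1\}^K,\quad Q_t\in\{\exists,\forall\},\tag{3}$$

with $L$ equations. The absolute values in each row of $A$ sum to at most 5, and all residuals are integers of absolute value at most 3.

Two securities will record $\xi$. For a rational $\beta\in(0,1/10]$ define

$$S(\xi)=\prod_{j=1}^L(1+\beta^j)^{(A\xi-h)_j},\qquad g_t=\prod_{j=1}^L(1+\beta^j)^{A_{jt}},$$

$$\psi(\xi)=\frac14\Big(S(\xi)+\frac1{S(\xi)}\Big),\qquad\gamma=\frac{\beta^{2L}}{16}.$$

Securities 1 and 2 start with the holdings $S(0)/4$ and $1/(4S(0))$. They are multiplied by $g_t$ and $1/g_t$ when $\xi_t=1$, and they take part in no transfers. Their final sum is $\psi(\xi)$.

**Lemma 3.** *We have $\sum_t|\ln g_t|\le6\beta$. If $A\xi=h$, then $\psi(\xi)=\frac12$. Otherwise $\frac12+\gamma\le\psi(\xi)\le\frac35$.*

*Proof.* The sum is at most $5\beta/(1-\beta)$. We have $\psi=\frac12\cosh(\ln S)$ and $|\ln S|\le3\beta/(1-\beta)\le1/3$. If $j$ is the first violated equation, then

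$$|\ln S|\ge\beta^j(1-\beta/2)-3\beta^{j+1}/(1-\beta)\ge\beta^L/2.$$

It remains to use $\cosh u\ge1+u^2/2$. □

Next we examine $m$. Let $\varphi(u)=m(u,1)$. A supergradient of $m$ at $(u,1)$, where $u>0$, is a pair $q_0,q_1\ge0$ such that $m(z_0,z_1)\le q_0z_0+q_1z_1$ everywhere, with equality when $z_0/z_1=u$. We call $q_0u/\varphi(u)$ and $q_1/\varphi(u)$ its *shares*. They sum to 1.

**Lemma 4.** *Suppose $m$ is not linear.*

*(i) Either $m(z_0,z_1)=c_*\min(z_0/u_*,z_1)$ for some $c_*,u_*>0$, or there are rational $w,c>0$ such that both shares of every supergradient are at least $c$ for all $u$ in a neighborhood of $w$.*

*(ii) Given a rational $\nu\in(0,1/2)$ and an oracle for approximate values of $m$, we can find in polynomial time rational points $u_1<u_0<u_2\le(1+\nu)u_1$ in a fixed compact subinterval of $(0,\infty)$, such that the slopes $d_1,d_2$ of the chords of $\varphi$ over $[u_1,u_0]$ and $[u_0,u_2]$ satisfy $d_1-d_2\ge\nu^{O(1)}$.*

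*Proof.* (i) If both shares are positive at some point of differentiability, the second alternative follows from the upper semicontinuity of the superdifferential. Otherwise, at almost every $u$ exactly one of $q_0=\varphi'(u)$ and $q_1=\varphi(u)-u\varphi'(u)$ vanishes. The former is nonincreasing and the latter is nondecreasing. Hence $\varphi(u)/u$ is constant below some $u_*$, and $\varphi$ is constant above it. Nonlinearity implies that $0<u_*<\infty$.

(ii) Let $\Delta(u,l)=2\varphi(u)-\varphi(u-l)-\varphi(u+l)$, and fix rational $0<l<u$ with $\Delta(u,l)>0$. We have the identity

$$\Delta(u,l)=\Delta(u-\tfrac l2,\tfrac l2)+2\Delta(u,\tfrac l2)+\Delta(u+\tfrac l2,\tfrac l2).$$

One of the three second differences on the right is at least $\Delta(u,l)/4$. Approximate evaluation finds one that is at least $\Delta(u,l)/5$. We repeat this halving $O(\log(1/\nu))$ times. □

Securities 3 and 4 will evaluate the quantifiers. Denote their holdings by $a$ and $b$, and regard the other holdings as fixed. We say that $W$ has *price* $k$ with *weight* $\omega>0$ at $(a,b)$ if

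$$W(a',b')\le W(a,b)\Big[1+\omega\big(k(a'-a)+b'-b\big)\Big]\qquad\text{for all }a',b'\ge0.\tag{4}$$

A *sale at $k$* is a transfer from 3 to 4 at rate $k$. A *purchase at $k$* is a transfer from 4 to 3 at rate $1/k$. A sale puts a floor under the price, and a purchase puts a cap on it.

**Lemma 5.** *(i) Suppose $W^+$ has price $k'$ with weight $\omega$ at $(a,b)$. If the step is a sale at $k\le k'$ or a purchase at $k\ge k'$, then $W$ has the same price and weight at $(a,b)$.*

*(ii) If the step is a sale at $k$, and $W^+$ has price $k'\le k$ with weight $\omega$ at $(0,b+ka)$, then $W$ has price $k$ with weight $\omega$ at $(a,b)$.*

*(iii) If the step is a purchase at $k$, and $W^+$ has price $k'\ge k$ with weight $\omega$ at $(a+b/k,0)$, then $W$ has price $k$ with weight $\omega k'/k$ at $(a,b)$.*

*Proof.* In case (i) the transfer cannot increase $k'a'+b'$. Thus the affine bound (4) for $W^+$ also bounds $W$, and it is attained at $(a,b)$ by not trading.

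In case (ii) the bound for $W^+$ is taken at a point whose first coordinate is zero. It therefore remains valid when $k'$ is raised to $k$. The new bound depends only on $ka'+b'$, which the transfer preserves. Hence it bounds $W$, and it is attained at $(a,b)$ by selling everything.

In case (iii) we raise the coefficient of $b'$ from $\omega$ to $\omega k'/k$ and argue in the same way. □

We can now prove the converse of Proposition 1(ii).

**Theorem 6.** *If $\alpha\in(0,1)$ is rational and the certainty equivalent $m$ is not linear, then $\mathscr P(m,\alpha)$ is PSPACE-hard, even for instances with four securities.*

*Proof.* One-period instances with identical securities evaluate $m$, so the oracle needed in Lemma 4 is available. We fix $\beta$ so small that $e^{16\beta}\le\Lambda$, and consider the two alternatives of Lemma 4(i).

**Case 1: both shares are at least $c$ near $w$.** Decrease $\beta$ so that this holds on $[we^{-6\beta},we^{6\beta}]$, and let

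$$\tau=\frac{\beta\gamma}{20(K+3)}.$$

The program consists of a transfer followed by a lottery, for each $t=1,\dots,K$, and then of a sale, a purchase, and a final lottery. Lottery $t$ has the returns

$$r^0=(w,w,w,w),\qquad r^1=(g_t,1/g_t,1,1).$$

All sales and purchases will take place at prices in $[1,1+\tau]$.

By homogeneity, we take the factors $w$ out of the value functions. The holdings of securities 1 and 2 are then determined by the past outcomes as in Lemma 3. For each history, the value function is a function of $(a,b)$.

At a position preceded by $i$ transfers, call $(a,b)$ *admissible* if

$$(1+\tau)^{-i-1}\le2(a+b)\le(1+\tau)^{i+1}.$$

Transfers preserve admissibility, and admissible pairs satisfy $|a+b-\frac12|\le\gamma/20$. We say that a function *has prices in $I$* if at every admissible pair it has a price in $I$ with a weight in $[\frac12,2(1+\tau)^{-i}]$. For prices in $[1,1+\tau]$, the weights given by Lemma 5 stay in these ranges.

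*The final lottery.* Apply Lemma 4(ii) with $\nu=\beta\gamma/2$. Put $w'=u_1/(1+\beta\gamma/8)$ and $v=(1-\beta)w'$, and use the returns

$$r^0=w'\big(1+\beta,\ 1+\beta,\ (1-\beta)(1+\tau),\ 1-\beta\big),\qquad r^1=(1,1,1,1).$$

At an admissible pair, the two values $z_0,z_1$ of terminal wealth satisfy $z_1\in[\frac45,\frac54]$, $z_0/v\in[\frac45,\frac43]$, and

$$\frac{z_0}{z_1}=w'\left(1+\frac{\beta\big(\psi(\xi)-a-b\big)+(1-\beta)\tau a}{z_1}\right).$$

If $A\xi=h$, this ratio is at most $w'(1+\beta\gamma/8)=u_1$. Otherwise it is at least $w'(1+3\beta\gamma/4)\ge u_2$.

A supergradient $q$ of $m$ at $(z_0,z_1)$ yields (4) with

$$k=1+\tau\frac{q_0v}{q_0v+q_1},\qquad \omega=\frac{q_0v+q_1}{q_0z_0+q_1z_1}\in\Big[\frac34,\frac54\Big].$$

Let $f_i=\varphi(u_0)-d_iu_0\ge0$ be the intercepts of the two chords, and let $F_i=d_iv/(d_iv+f_i)$. By concavity, $q_0\ge d_1$ and $q_1\le f_1$ when $z_0/z_1\le u_1$. Similarly, $q_0\le d_2$ and $q_1\ge f_2$ when $z_0/z_1\ge u_2$. The price is therefore at least $1+\tau F_1$ if $A\xi=h$, and at most $1+\tau F_2$ otherwise. Since $v\le u_0$,

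$$F_1-F_2=\frac{v\,(d_1-d_2)\,\varphi(u_0)}{(d_1v+f_1)(d_2v+f_2)}\ge\frac{v\,(d_1-d_2)}{\varphi(u_0)}.$$

The denominators of $F_i$ are at least $v\varphi(u_0)/u_0$. We can thus compute rational numbers of polynomial length with

$$1+\tau F_2\le k^-<k^+\le1+\tau F_1.$$

Let the last two transfers be a sale at $k^-$ and a purchase at $k^+$. By Lemma 5, the function in front of them has price $k^+$ if $A\xi=h$, and price $k^-$ otherwise.

*The quantifiers.* We proceed backward, for $t=K,\dots,1$, and maintain the following property for a pair $k^-<k^+$ that depends on $t$ but not on the history.

> After lottery $t$, the value function has price $k^+$ if formula (3), with $\xi_1,\dots,\xi_t$ fixed, is true. Otherwise it has price $k^-$.

In front of lottery $t$ we have $W=m(wW_0,W_1)$, where $W_j$ corresponds to $\xi_t=j$. By monotonicity and homogeneity, $|\ln(W_0/W_1)|\le|\ln g_t|\le6\beta$. Hence the shares $p_0,p_1$ of a supergradient of $m$ at $(wW_0,W_1)$ are at least $c$. Combining the bounds (4) for $W_0$ and $W_1$, we see that $W$ has

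$$\omega=p_0\omega_0+p_1\omega_1,\qquad k=\frac{p_0\omega_0k_0+p_1\omega_1k_1}{\omega}.$$

Both coefficients in this average of $k_0$ and $k_1$ are at least $c/4$. Put $d=c(k^+-k^-)/4$. The price is $k^+$ if both subformulas are true, and $k^-$ if both are false. Otherwise it lies in $[k^-+d,\,k^+-d]$.

If $Q_t=\exists$, let transfer $t$ be a purchase at $k^-+d$. By Lemma 5, the price becomes $k^-+d$ if at least one subformula is true, and remains $k^-$ otherwise. The property holds for $t-1$ with the pair $(k^-,k^-+d)$.

If $Q_t=\forall$, let transfer $t$ be a sale at $k^+-d$. The property then holds with the pair $(k^+-d,k^+)$.

*The decision.* Let $k^-<k^+$ be the last pair obtained, and let $\bar k$ be its midpoint. These numbers have polynomial length. Consider the admissible initial pairs $x'=(1/(2\bar k),0)$ and $x''=(0,\frac12)$. If (3) is true, inequality (4) at $x'$ gives

$$W(x'')\le\Big(1-\frac{k^+-k^-}{16}\Big)W(x').$$

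If (3) is false, inequality (4) at $x''$ gives the same relation with $x'$ and $x''$ interchanged. The product of all spreads is at most $e^{12\beta}e^{\beta}(1+\beta)/(1-\beta)\le\Lambda$. By Lemma 2, two oracle calls decide (3).

**Case 2: $m(z_0,z_1)=c_*\min(z_0/u_*,z_1)$.** Suppose first that $m$ is the minimum. For each $t$ we use a lottery that records $\xi_t$ in securities 1 and 2. If $Q_t=\exists$, securities 3 and 4 have return 1. If $Q_t=\forall$, their returns are $(1+\beta/K,1-\beta/K)$ in one outcome and the reverse in the other, and the lottery is preceded by a sale and a purchase at 1. In this case their sum $y=a+b$ can be turned into $y+d$ in outcome 0 and $y-d$ in outcome 1, for any $|d|\le\beta y/K$.

Extend $\psi$ to partial histories by taking the minimum of its two successor values $\psi_0,\psi_1$ if $Q_t=\exists$, and their average if $Q_t=\forall$. Backward induction gives $W\le y+\psi$. It also gives equality whenever $y+\psi\ge K/\beta$. Indeed, at a universal step the choice $d=(\psi_1-\psi_0)/2$ is then feasible and keeps $y+\psi$ constant. At an existential step $y+\psi$ cannot decrease.

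Starting with $y=K/\beta$, we obtain the value $K/\beta+\frac12$ if (3) is true. Otherwise the value is larger by at least $2^{-K}\gamma$. The product of the spreads is at most $e^{15\beta}$, and Lemma 2 applies.

For general $c_*,u_*$, multiplying every $r^0$ by $u_*$ gives $c_*^K$ times the same value and does not change the spreads. Both constants can be computed to any accuracy from the values of $\varphi$ at one small and one large argument. A relative error $\varepsilon$ in $u_*$ changes the value by a factor between $(1-\varepsilon)^K$ and $(1+\varepsilon)^K$. Rational approximations of polynomial length therefore suffice. □

## 5 Hardness of Approximation

The gap in Theorem 6 is exponentially small. For measures of risk, a much stronger conclusion follows from the kink in (2), known as first-order risk aversion [17]. We make the following assumption.

**Assumption 7.** *There exists $\delta>0$ such that $m(z_0,z_1)\le\frac12(z_0+z_1)-\frac\delta2|z_0-z_1|$ for all $z_0,z_1\ge0$.*

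We may take $\delta$ rational, and necessarily $\delta\le1$. We now write the outcome of a lottery as a coin $\zeta=\pm1$. The assumption says that $m$ does not exceed the expected value under any distribution of the coin with mean in $[-\delta,\delta]$.

We use the theorem IP = PSPACE, with public coins and perfect completeness [18, 19]; see also [1, Ch. 8]. Write the verifier's final test as a system of clauses, and then as equations, as in section 4. The theorem takes the following form.

> For every language in PSPACE, an input can be transformed in polynomial time into a system $A\xi=h$ as in (3), with each variable marked as *chosen* or *random*. A strategy sets each chosen variable as a function of the earlier variables, and the random variables are independent fair bits. If the input is in the language, some strategy always satisfies the system. Otherwise, every strategy violates it with probability at least $1/2$.

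By averaging, the last statement also holds for randomized strategies.

Suppose coins $\zeta_1,\zeta_2,\dots$ are assigned *limits* $\delta_t\in\{0,\delta\}$. We call a joint law of the coins *allowed* if the mean of each $\zeta_t$, conditional on the earlier coins, lies in $[-\delta_t,\delta_t]$.

**Lemma 8.** *For every language in PSPACE, an input can be transformed in polynomial time into a sequence of limits and a polynomial*

$$P(\zeta)=c_0+\sum_{t<t'}c_{tt'}\zeta_t\zeta_{t'},$$

*with $C=\sum|c_{tt'}|$ polynomially bounded, such that:*

*(i) if the input is in the language, some allowed law has $\mathbb E[P]=0$ and $\mathbb E[\zeta_t]=0$ for all $t$;*

*(ii) otherwise, every allowed law has $\mathbb E[P]\ge1/4$.*

*Proof.* Introduce signs $\sigma_0,\dots,\sigma_K$, where $\sigma_0$ is a new chosen variable, and set $\xi_i=(1+\sigma_0\sigma_i)/2$. The vector $\sigma_0(A\xi-h)$ is linear in $\sigma$. On the signs we therefore have

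$$\|A\xi-h\|_2^2=R(\sigma)=c_0+\sum_{i<j}R_{ij}\sigma_i\sigma_j,$$

with polynomially bounded coefficients.

Represent a random variable by one coin with limit 0, and let $\bar\sigma_i$ be this coin. Represent a chosen variable by $M$ consecutive coins with limit $\delta$, and let $\bar\sigma_i$ be their average divided by $\delta$. Define $P(\zeta)=R(\bar\sigma)$. Then $C\le\delta^{-2}\sum|R_{ij}|$.

(i) Draw $\sigma_0$ uniformly, generate $\xi$ independently of $\sigma_0$ by the winning strategy, and put $\sigma_i=\sigma_0(2\xi_i-1)$. Given $\sigma$, let the coins of each chosen variable $i$ be independent with mean $\delta\sigma_i$. This law is allowed. All coins have mean zero, because $\sigma_0$ is symmetric. As $R$ is multilinear, $\mathbb E[P]=\mathbb E[R(\sigma)]=0$.

(ii) Fix an allowed law. For a chosen variable, let $\hat\sigma_i\in[-1,1]$ be the average of the conditional means of its coins, divided by $\delta$. For a random variable, let $\hat\sigma_i=\bar\sigma_i$. Orthogonality of martingale differences gives $\mathbb E|\bar\sigma_i-\hat\sigma_i|\le1/(\delta\sqrt M)$. Hence

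$$\big|\mathbb E[R(\bar\sigma)]-\mathbb E[R(\hat\sigma)]\big|\le\frac{2\sum|R_{ij}|}{\delta^2\sqrt M}\le\frac14$$

for a polynomially large $M$.

Round each $\hat\sigma_i$ independently to a sign $\sigma_i$ with mean $\hat\sigma_i$. Multilinearity gives $\mathbb E[R(\sigma)]=\mathbb E[R(\hat\sigma)]$. Each random bit $\xi_i$ is fair and independent of the earlier bits, so $\xi$ is generated by a randomized strategy. Since $R(\sigma)\ge0$, with $R(\sigma)\ge1$ when the system is violated, we get $\mathbb E[R(\sigma)]\ge1/2$. □

**Theorem 9.** *Let $\alpha\in(0,1)$ be rational, let $m$ satisfy Assumption 7, and fix $\varepsilon\in(0,1)$. For instances of (1) with $\|x\|_1=1$ and an unrestricted number of securities, it is PSPACE-hard to distinguish the following two cases:*

*(a) $V_1(x)=1$;*

*(b) some policy has terminal wealth of at least $\exp(T^{1-\varepsilon})$ in every scenario, and thus $V_1(x)\ge\exp(T^{1-\varepsilon})$.*

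*Proof.* Take $P$ from Lemma 8. If $C=0$ or $|c_0|>C$, the answer is evident, so we exclude these cases. We construct one block of a program, with a small rational parameter $\eta>0$. The constants in $O(\cdot)$ depend only on $\delta$.

*Test securities.* For each pair $t<t'$ with $c_{tt'}\ne0$ and each sign $\iota=\pm1$, introduce a security $s$. Its return is $1+\iota\eta\zeta_t$ at coin $t$, it is $1+\iota\operatorname{sgn}(c_{tt'})\eta\zeta_{t'}$ at coin $t'$, and it is 1 at the other coins of Lemma 8. Let $S_s$ be the product of these returns, and let $x_s^*=|c_{tt'}|/(2C)$. Then $\sum_sx_s^*=1$ and

$$\sum_sx_s^*S_s=1+\eta^2\,\frac{P(\zeta)-c_0}{C}.\tag{5}$$

The investor must not be able to gain by choosing a test portfolio other than $x^*$. To ensure this, append one more coin $\chi_j$, with limit $\delta$, for each test security $j$. At this coin, test security $s$ has the return

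$$1+\frac{\eta^2}{\delta}\,\chi_j\big(x_j^*-\mathbb 1_{\{j=s\}}\big).\tag{6}$$

Finally, multiply the returns of all test securities in the first lottery by $1+\eta^2c_0/C$.

*Accounts.* There are three more securities. At every coin $\zeta_t$, including the appended ones, *cash* has return 1, and two *bets* have the returns $1+\eta(\pm\zeta_t-\delta_t)$. Each lottery is preceded by transfers at rate 1 from the bets to cash and from cash to the bets. The block begins with transfers at rate 1 from all securities to cash and from cash to all securities. Its initial value function is therefore $U\|x\|_1$ for some number $U$.

Let $J$ be the total number of coins. Every lottery has spread $1+O(\eta)$. We take $\eta$ to be a sufficiently small constant multiple of $1/(J+C)$, so that the product of the spreads in the block is at most $\Lambda$.

*Inputs in the language.* Under the law of Lemma 8(i), we have $\mathbb E[S_s]=1+\eta^2a_s$ with $|a_s|\le1$. By (5), $\sum_sx_s^*a_s=-c_0/C$. Extend this law by independent coins $\chi_j$ with means $\delta a_j$. Since $1+u\le e^u$, the expected total return of test security $s$ is at most

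$$\exp\Big(\eta^2\Big[\frac{c_0}{C}+a_s+\sum_ja_jx_j^*-a_s\Big]\Big)=1.$$

The sum of the three accounts is a supermartingale under every policy. Hence no policy increases expected wealth. By Assumption 7 and backward induction, $U\le1$. Holding cash shows that $U=1$.

*Inputs not in the language.* Let $Z$ be the final value of the portfolio $x^*$. The product over $j$ of the returns (6) equals $1+u_s+O(\eta^4)$, where

$$u_s=\frac{\eta^2}{\delta}\Big(\sum_jx_j^*\chi_j-\chi_s\Big).$$

We have $\sum_sx_s^*u_s=0$, $u_s=O(\eta^2)$, and $S_s=1+O(\eta)$. It follows from (5) that in every scenario

$$Z=1+\eta^2P(\zeta)/C+O(\eta^3).\tag{7}$$

In particular, $Z=1+O(\eta^2)$.

Define $\psi$ backward from $\psi=Z$ by

$$\psi=\tfrac12(\psi_++\psi_-)-\delta_t|d|,\qquad d=\tfrac12(\psi_+-\psi_-),$$

where $\psi_\pm$ are its values after $\zeta_t=\pm1$. Its initial value is the minimum of $\mathbb E[Z]$ over all allowed laws. By Lemma 8(ii) and (7), this value is at least $1+\eta^2/(4C)-O(\eta^3)\ge1+2\eta^3$.

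Starting with wealth 2, invest one unit in $x^*$ and one unit in cash. Before coin $t$, place $|d|/\eta$ on the bet with return $1-\eta(\operatorname{sgn}(d)\zeta_t+\delta_t)$ and keep the rest of the accounts in cash. The accounts gain $-d\zeta_t-\delta_t|d|$, which is exactly the negative of the change in $\psi$. They therefore always hold $1+O(\eta^2)$, and the stakes, which are $O(\eta)$, are feasible. Terminal wealth equals 1 plus the initial value of $\psi$. Thus the block multiplies wealth by at least $1+\eta^3$ with certainty.

*Repetition.* Concatenate $B$ copies of the block. At the beginning of each copy the value function is a multiple of $\|x\|_1$, and so it is 1-balanced. By Lemma 2(i), all value functions are $\Lambda$-balanced. Lemma 2(ii) gives an instance with $T=BT_0$ periods, where $T_0$ is polynomially bounded. Either its value is 1, or it admits the sure wealth $(1+\eta^3)^B\ge\exp(\eta^3B/2)$. The latter is at least $\exp(T^{1-\varepsilon})$ for $B\ge(2T_0/\eta^3)^{1/\varepsilon}$, which is a polynomial bound. □

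For measures (2) with rational $\delta>0$, Theorem 9 and Proposition 1(iii) show that the best factor attainable in polynomial time is $\exp(T^{1-o(1)})$, unless P = PSPACE. This includes the mean–semideviation measure used in the portfolio example of [14].

The first-stage decision is hard to find as well.

**Corollary 10.** *Let $\alpha\in(0,1)$ be rational and let $m$ have form (2) with $\delta>0$. With an unrestricted number of securities, it is PSPACE-hard to find a portfolio that maximizes $V_1$ on the unit simplex within an additive tolerance whose reciprocal is polynomially bounded.*

*Proof.* Use one block, and add a security 0 that has the sure total return $1+\eta^3/2$ and takes part in no transfers. Lemma 2 still applies for small $\eta$. By translation equivariance,

$$V_1(x)=(1+\eta^3/2)x_0+U(1-x_0)$$

on the simplex. A portfolio within $\eta^3/8$ of the maximum has $x_0\ge3/4$ if $U=1$, and $x_0\le1/4$ if $U\ge1+\eta^3$. □

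## 6 Application to Stochastic Linear Programming

The floor and the cap of section 4 are also available in a risk-neutral linear model, where the argument becomes particularly simple.

**Theorem 11.** *Finding an optimal first-stage decision of a risk-neutral multistage stochastic linear program, with the number of stages part of the input and the data in binary, is PSPACE-hard. This holds with two state variables, a bounded number of variables and constraints per stage, and relatively complete recourse. Only the right-hand sides are random, and they are independent, with two equally likely values at each stage.*

*Proof.* Consider formula (3), and let $\xi_1,\dots,\xi_K$ be independent fair bits. The first state variable is

$$z_0=-\sum_j10^jh_j,\qquad z_t=z_{t-1}+\xi_t\sum_j10^jA_{jt}.$$

The integer $z_K$ is zero if and only if $A\xi=h$. The second state variable is a stock $a\in[0,1]$. The terminal cost is $\max(|z_K|,a)$. It is affine in $a$, with slope $k^+=1$ if $A\xi=h$, and slope $k^-=0$ otherwise.

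Suppose that after $\xi_t$ is observed the cost-to-go is affine in $a$, with slope $k^+$ if the remaining formula is true and $k^-$ otherwise. Let $\bar k$ be their midpoint. The expected cost-to-go before this observation has slope $k^-$, $\bar k$, or $k^+$, according to whether zero, one, or two subformulas are true.

If $Q_t=\exists$, allow the stock to be decreased before the observation, at the unit cost $\bar k$. This replaces the slope $k$ by $\min(k,\bar k)$, and the property holds with the pair $(k^-,\bar k)$. If $Q_t=\forall$, allow the stock to be increased, with the unit revenue $\bar k$. This replaces $k$ by $\max(k,\bar k)$, and the property holds with the pair $(\bar k,k^+)$.

At the first stage, let $a\in[0,1]$ be chosen with unit revenue equal to the midpoint of the last pair. The unique optimal decision is $a=0$ if (3) is true, and $a=1$ otherwise. Leaving the stock unchanged is always feasible, and all data have polynomial length. □
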